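# Change Detection with Isotropic Kernel CUSUM Algorithms: The Optimal Delay Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees for the Kernel CUSUM of Flynn and Yoo involve a change only through its Maximum Mean Discrepancy (MMD), but the actual run length depends on much more. We call a detector *isotropic* if the exact distribution of its stopping time is determined by the change time and the MMD $d$. We ask what this property costs in the leading constant of the delay.

Let the kernel be bounded by one, and let $J(\theta)$ be the Kullback–Leibler divergence of a sign with mean $\theta$ from a fair sign. If each observation may depend on its reference sample, the cost is zero. We construct isotropic detectors with time to false alarm at least $\gamma$ and delay at most $(1+o(1))\log\gamma/J(d/2)$ for all $d$ simultaneously, and no detector does better in the worst case. If the references are independent, the optimal constant is halved, and isotropic detectors come within a factor $1+O(d^{1/3})$ of it. Here some loss is unavoidable: for detectors when $d\ge1.7$, and for the error exponent of fixed-sample tests at every $d\in(0,2)$.

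## I. Introduction

This work concerns change detectors whose behavior can be predicted exactly without a model for the data. Such detectors are familiar for Gaussian observations with known covariance. The run length of a directionally invariant control chart depends on a mean shift only through its Mahalanobis norm [5], [6], so one table describes the chart in every situation.

The Kernel CUSUM (KCUSUM) of Flynn and Yoo [1] suggests a non-parametric counterpart, with the MMD [3] in place of the Mahalanobis norm. Its increments are bounded and have mean $d^2-\delta$, whatever the distributions are. If each increment is randomly rounded to one bit, the whole law of the stopping time becomes a function of $d$. The resulting delay, however, is of order $\log\gamma/d^4$, whereas the optimal order is $\log\gamma/d^2$.

We ask whether such exactness is compatible with the optimal delay, including its constant. Matching the constant is demanding. The least favorable data take only two values, so the detector has to reproduce the large deviations of a sequence of coins. It has to do this with a single law, for data in any Hilbert space and with any covariance.

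Our main results (Theorem IV.1 and Corollary IV.2) show that this can be done. The constant is exactly optimal when an observation and its reference may be dependent. For independent references, the setting stated in [1], it is optimal in the limit of small changes. Theorems V.1 and V.2 show that independence creates a real obstruction.

Section II reviews the KCUSUM and the unrestricted optimal delay. Section III defines isotropy and discusses earlier work. Section IV gives the algorithm and its analysis, and Section V gives the impossibility results. Supporting lemmas are in the appendix.

## II. Kernel Cumulative Sum Algorithm

Let $k$ be a measurable positive definite kernel with $k(x,x)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. Put $\phi(x)=k(x,\cdot)$ and $\mu_j=\mathbb E_{p_j}\phi$. The MMD is $d=\|\mu_1-\mu_0\|\in[0,2]$, and we write $\theta=d/2$.

At time $i$ the detector receives an observation $x_i$ and a reference $y_i\sim p_0$. The observation has law $p_0$ before the change time $t$ and law $p_1$ from then on. The pairs $(x_i,y_i)$ are independent, and identically distributed within each of the two periods.

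- In the **paired model** nothing more is assumed. This allows a concurrent control stream, for example.
- In the **independent model** $x_i$ and $y_i$ are also independent.

The detector knows $k$ but not the distributions. It may use fresh randomness at each step, which is included in the filtration $\mathcal F_i$. As in [1], the criteria for a stopping time $T$ are

$$\operatorname{ARL2FA}=\mathbb E_\infty[T],\qquad \operatorname{ESADD}=\sup_{t\ge1}\operatorname{esssup}\mathbb E_t[(T-t)^+\mid\mathcal F_{t-1}].$$

The vectors $\xi_i=(\phi(x_i)-\phi(y_i))/2$ lie in the unit ball $B$. Their mean is zero before the change and has norm $\theta$ afterwards. At even times the KCUSUM adds $4\langle\xi_{i-1},\xi_i\rangle-\delta$ to a sum reflected at zero. Its analysis needs only that the $\xi_i$ are independent with these means, so it applies in both models.

**Example II.1.** Take $k(x,y)=xy$ on $[-1,1]$, independent references and $\delta=3/2$. If $p_0$ is a point mass, the KCUSUM never raises a false alarm. If $p_0$ is uniform on $\{\pm1\}$, it raises one almost surely. In the latter case, a change at time one to the point mass at $1/5$ makes every increment negative, which silences the detector. ∎

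We use the following block form of the analysis in [1], [2].

**Proposition II.2.** *Every $n$ steps, compute a bounded increment $v\le v_{\max}$ from the last $n$ pairs and fresh randomness. Starting from $Z=0$, set $Z\leftarrow\max\{0,Z+v\}$ and stop when $Z>h$. If $\mathbb E_\infty e^v\le1$ and $\mathbb E_1v>0$, then*

$$\operatorname{ARL2FA}\ge ne^h,\qquad \operatorname{ESADD}\le n+\frac{n(h+v_{\max})}{\mathbb E_1v}.$$

A *sign* is a random variable with values in $\{\pm1\}$. The divergence between signs with means $b$ and $\theta$ is

$$J(b,\theta)=\frac{1+b}2\log\frac{1+b}{1+\theta}+\frac{1-b}2\log\frac{1-b}{1-\theta}.$$

Write $J(b)=J(b,0)$. Then $J(b)\le b^2$ and $J(b)=b^2/2+O(b^4)$. The next proposition follows routinely from [2], [13] and serves as our benchmark.

**Proposition II.3.** *Let $0<\epsilon<2$ and $\gamma\to\infty$. Consider detectors with $\operatorname{ARL2FA}\ge\gamma$ under every no-change law of the model.*

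1. *In the paired model with $k(x,y)=xy$ on $\{\pm1\}$, there is a change with $d=\epsilon$ for which every such detector has $\operatorname{ESADD}\ge(1-o(1))\log\gamma/J(\epsilon/2)$.*
2. *In the independent model the same holds with $2J(\epsilon/2)$ in place of $J(\epsilon/2)$. For every kernel, some such detector attains this bound for all changes with $d\ge\epsilon$.*

Both propositions are proved in the appendix.

## III. Isotropic Statistics

A detector is **isotropic** in a model if, for each $t$, the law of $T$ under $\mathbb P_t$ depends on the kernel and the distributions only through $d$. It is **monotone** if, under $\mathbb P_1$, $T$ is stochastically nonincreasing in $d$. Example II.1 shows that the KCUSUM has neither property.

For $\xi=(\xi_1,\dots,\xi_N)$ and $S\subseteq\{1,\dots,N\}$, let $\operatorname{haf}_S(\xi)$ be the sum, over all partitions of $S$ into pairs $\{i,l\}$, of $\prod\langle\xi_i,\xi_l\rangle$. It equals one for empty $S$ and zero for odd $|S|$. Put

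$$M_j(\xi)=\sum_{|S|=2j}\operatorname{haf}_S(\xi).$$

These quantities depend only on the Gram matrix, so we may take $\mathcal H$ to be infinite dimensional.

A **rule** of length $N$ is a function $U=\sum_j\alpha_jM_j$ with $0\le U\le1$ on $B^N$. Its *degree* is the largest $2j$ with $\alpha_j\ne0$. Its *profile* is $f(\theta)=U(\theta e,\dots,\theta e)$, where $e$ is any unit vector. A rule is affine in each argument, so for independent vectors

$$\mathbb E\,U(\xi_1,\dots,\xi_N)=U(\mathbb E\xi_1,\dots,\mathbb E\xi_N).\tag{1}$$

Hence a coin with heads probability $U(\xi)$, computed from post-change data, lands heads with probability exactly $f(\theta)$. The rounded KCUSUM uses $U=(1+\langle\xi_1,\xi_2\rangle)/2$.

We build rules from tests on signs. Expand $F:\{\pm1\}^N\to\mathbb R$ as $F(s)=\sum_S\hat F(S)\prod_{i\in S}s_i$. For an integer $K\ge1$, write $[K]_j=K(K+2)\cdots(K+2j-2)$, with $[K]_0=1$, and define

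$$L_KF(\xi)=\sum_j\sum_{|S|=2j}\hat F(S)\frac{\operatorname{haf}_S(\xi)}{[K]_j}.\tag{2}$$

Suppose the $\xi_i$ lie in the unit ball of a $K$-dimensional subspace. By Wick's formula, $L_KF(\xi)$ is then the mean of $F$ in the following experiment. Draw a uniform unit vector $u$ in that subspace, and then draw independent signs with means $\langle u,\xi_i\rangle$.

In particular, for even $F$ the profile of $L_1F$ is the power function of $F$ on i.i.d. signs with mean $\theta$. This is the profile we want. The difficulty is that (2) need not be a probability when the data have rank greater than $K$.

**Example III.1.** Let $F$ be the indicator of $s_1=s_2=s_3$. Then $L_1F=(1+\sum_{i<l}\langle\xi_i,\xi_l\rangle)/4$. This equals $-1/8$ for three unit vectors at angles of $120^\circ$. ∎

Our main tool, Lemma A.1, shows that positivity returns for slightly shrunken data as soon as $K$ is any fixed positive fraction of $N$, and $N$ is large.

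### A. Other related work

Obtaining an exact binomial law from disjoint quadruples is the idea behind Lehmann's unbiased two-sample tests [4]. The rounded KCUSUM is a sequential version of that idea. Producing a coin with prescribed bias from samples is a Bernoulli factory problem [14]. Conformal detectors [7] have a distribution-free run length when there is no change, but not in general after one.

Kernel detectors that compare more pairs than the KCUSUM appear in [8], [9]. Delay bounds of order $d^{-2}$, up to logarithms, are proved in [10], [11], and sharp first-order constants for bounded scalar means are proved in [12]. These works bound or approximate the post-change performance. They do not make its law a function of the size of the change.

Some devices in our proofs are borrowed. Treating the dimension in (2) as a free parameter is standard for $O(n)$ spin models. The differential operator in Lemma A.2 is the classical one that inverts spherical means in odd dimensions. The operator product in Lemma A.3 is a discrete analogue of the unitary development of a path [15].

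## IV. The Isotropic Kernel CUSUM Algorithm

The algorithm tosses one coin per block and runs a CUSUM on the outcomes.

> **Algorithm IV.1: Isotropic KCUSUM**
>
> **input:** a rule $U$ of length $N$, a bound $\pi_0\in(0,1]$ with $f(0)\le\pi_0$, and $h\ge0$
>
> **initialize** $Z=0$
>
> **for** each successive block $\xi$ of $N$ vectors **do**
> 1. Toss a coin with heads probability $U(\xi)$.
> 2. Set $v=\log\frac1{2\pi_0}$ on heads and $v=-\log2$ on tails.
> 3. Set $Z=\max\{0,Z+v\}$. If $Z>h$, raise the alarm and **exit**.

The coins are independent. By (1), each heads probability depends only on $t$ and $d$, even for the block containing the change. So the algorithm is isotropic in the paired model. It is monotone if $f$ is nondecreasing, since turning tails into heads cannot postpone the alarm. Moreover,

$$\mathbb E_\infty e^v\le1,\qquad \mathbb E_1v=f(\theta)\log(1/\pi_0)-\log2.\tag{3}$$

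It remains to find rules with the error exponent of a test on signs.

**Theorem IV.1.** *Let $0<b<a\le1$. For all large $N$ there is a rule of length $N$ and degree at most $100Na^2/(a-b)$ whose profile $f_N$ is nondecreasing and satisfies*

$$\lim_{N\to\infty}f_N(a)=1,\qquad f_N(\theta)\le14\,e^{-NJ(b,\theta)}\quad\text{for }0\le\theta\le b.$$

*Proof.* We combine three statistics. The main statistic has the right profile but may be negative. A check based on KCUSUM comparisons damps its negative values exponentially. A positive correction covers what remains.

Put $\tau=(a-b)/10$, $\rho=\sqrt{1-\tau}$, $c=\tau^5$ and $m=\lfloor\tau N/4\rfloor$. Let $\Pi$ be a uniformly random sequence of $m$ disjoint pairs of indices. A bar denotes the average over all indices, and a bar with subscript $\Pi$ denotes the average over indices not used by $\Pi$. Deleting at most $2m$ of $N$ points in $B$ moves their average by at most $4m/N\le\tau$. All $o(1)$ terms below are uniform in $\xi\in B^N$ and $\Pi$.

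*The main statistic.* Let $\psi^-$ and $\psi^+$ be the polynomial steps of Lemma A.4, centered at $b+\tau$ and $b+4\tau$. Set

$$F_\Pi(s)=\psi^+(\bar s_\Pi),\qquad F(s)=2\psi^-(\bar s)+e^{-Na^2}.$$

For large $N$ we have $0\le F_\Pi\le F\le3$. Indeed, either $|\bar s_\Pi|\le b+3\tau$ and $F_\Pi\le e^{-Na^2}$, or $|\bar s|\ge b+2\tau$ and $F\ge1$.

Let $A_\Pi(\xi)=L_1F_\Pi(\rho^2\xi)$. Lemma A.3 gives $A_\Pi=\psi^+(\rho^2\|\bar\xi_\Pi\|)+o(1)$. Therefore

$$A_\Pi\le1+o(1)\ \text{ always},\qquad A_\Pi=1+o(1)\ \text{ if }\|\bar\xi\|\ge b+7\tau.\tag{4}$$

*The check.* For each pair $\{i,l\}$ of $\Pi$, draw an independent sign with mean $\langle\xi_i,\xi_l\rangle$. Let $C_\Pi(\xi)$ be the probability that these $m$ signs have average at least $(b+9\tau)^2$.

In any finite family of vectors, the average inner product of two distinct members is at most the squared norm of the mean. Suppose $\|\bar\xi\|<b+7\tau$, and reveal the pairs and their signs one at a time. Each sign then has conditional mean at most $(b+8\tau)^2$. The Azuma–Hoeffding inequality gives, for large $N$,

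$$\mathbb E_\Pi C_\Pi(\xi)\le e^{-m(17\tau^2)^2/2}\le e^{-2cN}\qquad\text{if }\|\bar\xi\|<b+7\tau.\tag{5}$$

*The correction.* Take $K$ from Lemma A.2 for these values of $\rho$ and $c$, and put

$$R(\xi)=\int_0^1L_KF(r\rho\xi)\,dr.$$

Apply Lemma A.1 to $F$, $3-F$ and $F-F_\Pi$, and Lemma A.2 to $F_\Pi$. This gives

$$0\le R\le3,\qquad |A_\Pi|\le e^{cN}R.\tag{6}$$

*The rule.* Define

$$W=\mathbb E_\Pi[C_\Pi A_\Pi]+e^{-cN}R.$$

If $\|\bar\xi\|\ge b+7\tau$, both terms are nonnegative for large $N$, by (4) and (6). Otherwise (5) and (6) show that the first term is at least $-e^{-cN}R$. Thus $0\le W\le1+o(1)$ on $B^N$. Let $U=W/\max\{1,\sup W\}$.

The statistics $C_\Pi$ and $A_\Pi$ involve disjoint indices. So $W$ is a linear combination of products of inner products over disjoint pairs. It is also symmetric, and hence a combination of the $M_j$. Its degree is at most $2m+9Na^2/\tau\le100Na^2/(a-b)$.

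*The profile.* Write $E_\theta$ for expectation under i.i.d. signs with mean $\theta$. The absolute value $z$ of their sum is stochastically increasing in $\theta\in[0,1]$. This holds because, for $\theta<\theta'<1$, its likelihood ratio is proportional to $\cosh(z\operatorname{artanh}\theta')/\cosh(z\operatorname{artanh}\theta)$, which increases in $z$.

Now let every $\xi_i$ equal $\theta e$. Then:

- $C_\Pi$ is an upper tail probability for signs with mean $\theta^2$;
- $A_\Pi=E_{\rho^2\theta}F_\Pi$;
- $R$ is a mixture of $E_{\lambda\theta}F$ over a fixed distribution of $\lambda\in[0,1]$.

All three are nonnegative and nondecreasing in $\theta$, and so is $f_N$. At $\theta=a$, both $C_\Pi$ and $A_\Pi$ tend to one. For $\theta\le b$, Chernoff's bound and $J(b,\theta)\le J(b)\le a^2$ give

$$f_N(\theta)\le2E_\theta F\le4P_\theta(|\bar s|>b)+6e^{-Na^2}\le14e^{-NJ(b,\theta)}.\qquad∎$$

For independent references we also use a theorem of Boppana, Håstad, Lee and Viola [16]. It gives an absolute constant $C_0$ such that, for $1\le r\le N$, there are signs $\sigma_1,\dots,\sigma_N$ with the following two properties. Any $r$ of them are independent and fair, and $|\sum_i\sigma_i|\le C_0\sqrt{rN}$ always.

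**Corollary IV.2.** *Let $0<\epsilon<2$. In each case below there are isotropic detectors with $\operatorname{ARL2FA}\ge\gamma$ and the stated delay as $\gamma\to\infty$.*

*(a) In the paired model, monotone detectors with*

$$\operatorname{ESADD}\le(1+o(1))\frac{\log\gamma}{J(\epsilon/2)}\qquad\text{whenever }d\ge\epsilon.$$

*(b) In the paired model, detectors that take only $\gamma$ as input, with*

$$\operatorname{ESADD}\le(1+o(1))\frac{\log\gamma}{J(d/2)}\qquad\text{for every fixed }d>0.$$

*(c) In the independent model, monotone detectors with*

$$\operatorname{ESADD}\le\big(1+C\epsilon^{1/3}+o(1)\big)\frac{\log\gamma}{2J(\epsilon/2)}\qquad\text{whenever }d\ge\epsilon,$$

*where $C$ is an absolute constant.*

By Proposition II.3, the constants in (a) and (b) are minimax optimal among all detectors. The constant in (c) is optimal as $\epsilon\to0$.

*Proof.* Throughout, $h=\log\gamma$.

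(a) Apply Theorem IV.1 with $a=\epsilon/2$, and run Algorithm IV.1 with $\pi_0=14e^{-NJ(b)}$. By (3), $\mathbb E_1v/N\ge J(b)-o(1)$ as $N\to\infty$, uniformly over $d\ge\epsilon$. Use Proposition II.2, letting $b\uparrow a$ and $N\to\infty$ sufficiently slowly with $\gamma$.

(b) Fix an integer $D\ge5$. For $2\le l\le D$, take the rule of length $N$ with $b=(l-1)/D$ and $a=l/D$. Begin each block with $\lfloor\sqrt N\rfloor$ rounded KCUSUM comparisons on disjoint data. Let $\hat\theta$ be the square root of the positive part of the average of the resulting signs. Use the next $N$ vectors as in Algorithm IV.1, with the rule numbered

$$l=\max\{2,\lfloor D\hat\theta\rfloor-1\}$$

and its value of $\pi_0$. Isotropy follows from (1), and $\mathbb E_\infty e^v\le1$ holds conditionally on $l$.

After the change, $|\hat\theta-\theta|\le1/D$ with probability tending to one, uniformly in $\theta$. For $\theta\ge5/D$ this event implies $l/D\le\theta$ and $(l-1)/D\ge\theta-4/D$. Also $v\ge-\log2$ always. So for large $N$ the block length $n$ satisfies

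$$\mathbb E_1v/n\ge(1-1/D)\,J(\theta-4/D)\qquad\text{for all }\theta\ge5/D.$$

Use Proposition II.2, and let $D\to\infty$ slowly with $\gamma$.

(c) By (a), and by enlarging $C$, we may assume that $a=\epsilon/2$ is small. Take $b=a(1-a^{1/3})$. The rule then has degree at most $r=\lceil100a^{2/3}N\rceil$. Put $n=\lceil(N+C_0\sqrt{rN})/2\rceil$, so that $n\ge r$.

For each block of $n$ pairs, draw fresh labels $\sigma_1,\dots,\sigma_N$ as in [16]. Each label value occurs at most $n$ times. Fill the positions labeled $+1$ with vectors $\phi(x_i)$, and those labeled $-1$ with vectors $-\phi(y_i)$, sampling from the block without replacement. Apply the rule to these $N$ vectors.

Consider one product of inner products in the rule. It is a multilinear form in $2j\le r$ positions. Distinct positions hold independent data, so we may replace the data by their means. These are $\mu_0+\eta_i(\mu_1-\mu_0)$ for observations and $-\mu_0$ for references, where $\eta_i\in\{0,1\}$ indicates whether $x_i$ follows the change.

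The means in our $2j$ positions can be generated as follows. Draw distinct indices $i_1,\dots,i_{2j}$ from the block, independently of the labels, and use $i_l$ only if its position has label $+1$. These $2j$ labels are independent and fair. Averaging over them replaces the $l$-th argument by $\eta_{i_l}(\mu_1-\mu_0)/2$. The expected product is therefore

$$\theta^{2j}\,\mathbb E\prod_l\eta_{i_l}.$$

So the detector is isotropic. Its heads probability is $f_N(0)$ on pre-change blocks and $f_N(\theta)$ on post-change blocks, which also gives monotonicity. Finally, $N/n\ge2-O(a^{1/3})$ for large $N$, and $J(b)\ge(1-O(a^{1/3}))J(a)$. Conclude by (3) and Proposition II.2. ∎

## V. Limits for Independent References

Part (c) cannot be improved to exact optimality for all $\epsilon$. Both results in this section need only the kernel $k(x,y)=xy$ on $\{\pm1\}$, for which $\theta=|p_1(1)-p_0(1)|$.

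**Theorem V.1.** *In the independent model, every isotropic detector with $\operatorname{ARL2FA}\ge\gamma$ has*

$$\operatorname{ESADD}\ge(1-o(1))\frac{2\log\gamma}{d}.$$

*For $d\ge1.7$ this constant is strictly larger than $1/(2J(d/2))$.*

*Proof.* Fix $t$ and $n$, and let $G(\theta)=\mathbb P_t(t\le T<t+n)$. Realize $\theta$ by $p_1(1)=1$ and $p_0(1)=1-\theta$. If $p_1(1)$ is lowered to $1-\eta$, with $0<\eta\le\theta$, then all $n$ observations in the window still equal one with probability $(1-\eta)^n$. Hence

$$G(\theta-\eta)\ge(1-\eta)^nG(\theta).$$

By isotropy we can realize $\theta-\eta$ in the same way and repeat. Letting $\eta\to0$ gives $G(0)\ge e^{-n\theta}G(\theta)$.

Now take $n=\lceil\operatorname{ESADD}\rceil+1$. Markov's inequality gives $G(\theta)\ge\mathbb P_\infty(T\ge t)/n$. Thus $\mathbb P_\infty(T<t+n\mid T\ge t)\ge e^{-n\theta}/n$ for every $t$, and so $\gamma\le n^2e^{n\theta}$. The last assertion follows from $2J(0.85)>0.85$ and the convexity of $J$. ∎

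For tests on a fixed sample the obstruction is present at every distance. Without isotropy, such tests attain the exponent $2J(a)$; see the proof of Proposition II.3.

**Theorem V.2.** *For each $a\in(0,1)$ there is $\omega(a)>0$ with the following property. Suppose tests on $n$ observations and $n$ independent references reject with probability $f_n(d/2)$, and $f_n(a)\ge1/2$. Then*

$$\limsup_{n\to\infty}\frac1n\log\frac1{f_n(0)}\le2J(a)-\omega(a).$$

*Proof.* Taking $p_0(1)=0$ shows that $f_n$ is a polynomial of degree at most $n$. Next give $p_1$ and $p_0$ the means $\theta$ and $-\theta$, where $\theta=(z-1)/(z+1)$. Then

$$G(z):=(1+z)^{2n}f_n\Big(\frac{z-1}{z+1}\Big)=\sum_{j=0}^{2n}w_jz^j,\qquad0\le w_j\le\binom{2n}j.$$

This is an identity of polynomials, so $0\le f_n\le1$ on $[-1,1]$.

Let $R=(1+a)/(1-a)$. The function

$$V(z)=\tfrac1n\log|G(z)|-2\log(1+R)-(1+a)\log(|z|/R)$$

is subharmonic near the annulus $1\le|z|\le R$. Since $|G(z)|\le G(|z|)$, we have $V\le0$ on the outer circle. On the inner circle we have

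$$V\le\delta_n:=\tfrac1n\log f_n(0)+2J(a).$$

The low degree of $f_n$ gives more near $z=-1$. For $|z|=1$ the number $\theta$ is imaginary, and $|\theta|+\sqrt{1+|\theta|^2}\le4/|1+z|$. Inequality (7) in the appendix yields $|G(z)|\le(4|1+z|)^n$. Since $2J(a)\le\log4$, it follows that $V\le-1$ on the arc of the inner circle where $|1+z|\le1/(4e)$.

Let $\omega(a)>0$ be the harmonic measure of this arc in the annulus, seen from $\sqrt R$. Then

$$V(\sqrt R)\le\delta_n^+-\omega(a).$$

On the other hand, Chebyshev's inequality and $f_n(a)\ge1/2$ show that the terms with $|j-n(1+a)|\le\sqrt{2n}$ contribute at least $(1+R)^{2n}/4$ to $G(R)$. Hence

$$G(\sqrt R)\ge\tfrac14(1+R)^{2n}R^{-(n(1+a)+\sqrt{2n})/2},$$

which says that $V(\sqrt R)\ge-o(1)$. Thus $\delta_n\ge\omega(a)-o(1)$. ∎

## VI. Conclusion

A kernel change detector can have a run length law that depends only on the MMD and still attain the minimax delay constant. This holds exactly for paired data, and in the limit of small changes for independent references.

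Two problems remain. First, we have not found the best isotropic constant for independent references at a fixed distance. Theorem V.2 rules out optimality for the tests used within separate blocks, but it does not cover detectors that reuse old references. Second, our construction is asymptotic. For any fixed relative error in the constant, the block length does not depend on $\gamma$, but we give neither a numerical bound on it nor an efficient way to evaluate the rule.

## Appendix

For a polynomial $q$ of degree at most $N$, let $\|q\|$ be its maximum modulus on $[-1,1]$. We use the classical inequalities of Markov and of Bernstein–Walsh:

$$\|q'\|\le N^2\|q\|,\qquad|q(z)|\le\|q\|\,\big|z+\sqrt{z^2-1}\big|^N.\tag{7}$$

The branch is the one that makes the last modulus at least one.

**Lemma A.1.** *Fix $\rho,\beta\in(0,1)$. For all large $N$, all $K\ge\beta N$, all $\xi\in(\rho B)^N$ and all $F\ge0$, we have $L_KF(\xi)\ge0$.*

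*Proof.* A nonnegative $F$ is a nonnegative combination of products $\prod_i(1\pm s_i)$. After absorbing the signs into the vectors, it suffices to show that

$$P_K(\xi):=\sum_j\frac{M_j(\xi)}{[K]_j}\ge0.$$

*Removing the leading directions.* Put $K_1=\lfloor K/2\rfloor$ and $K_2=K-K_1$. Let $\mathcal H_1$ be spanned by $K_1$ leading eigenvectors of $\sum_i\xi_i\otimes\xi_i$, an operator of trace at most $N$. Write $\xi_i=\xi_i'+\xi_i''$ with $\xi_i'\in\mathcal H_1$ and $\xi_i''\perp\mathcal H_1$. The Gram matrix of $\xi''$ has operator norm at most $N/(K_1+1)\le2/\beta$.

Let $(u',u'')$ be uniform on the unit sphere of $\mathcal H_1\oplus\mathbb R^{K_2}$. We claim that

$$P_K(\xi)=\mathbb E\Big[P_{K_2}(\zeta)\prod_i(1+\langle u',\xi_i'\rangle)\Big],\qquad\zeta_i=\frac{\|u''\|\,\xi_i''}{1+\langle u',\xi_i'\rangle}.\tag{8}$$

To see this, write a standard Gaussian vector in polar coordinates. For $|S|=2j$ this gives

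$$[K]_{j+l}\;\mathbb E\Big[\|u''\|^{2l}\prod_{i\in S}\langle u',\xi_i'\rangle\Big]=[K_2]_l\operatorname{haf}_S(\xi'),$$

and the expectation vanishes for odd $|S|$. So the right side of (8) is the sum, over disjoint sets $S,S'$ of even size, of

$$\frac{\operatorname{haf}_S(\xi')\operatorname{haf}_{S'}(\xi'')}{[K]_{(|S|+|S'|)/2}}.$$

This sum is $P_K(\xi)$, because $\langle\xi_i,\xi_l\rangle=\langle\xi_i',\xi_l'\rangle+\langle\xi_i'',\xi_l''\rangle$.

The product in (8) is positive. The Gram matrix $\Gamma$ of $\zeta$ has norm at most $\Lambda=2/(\beta(1-\rho)^2)$. It is therefore enough to prove that $P_{K_2}(\zeta)>0$ for large $N$, whenever $\|\Gamma\|\le\Lambda$ and $K_2\ge\beta N/2$.

*The remaining directions.* Suppose this fails along a sequence with $N\to\infty$. Pass to a subsequence on which

$$N/K_2\to\lambda,\qquad \mathbf 1^{\top}\Gamma\mathbf 1/N\to\sigma^2,\qquad\operatorname{tr}\Gamma/N\to\nu.$$

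Let $g\sim\mathcal N(0,\Gamma)$. Wick's formula gives $\sum_jM_j(\zeta)z^{2j}=\mathbb E\prod_i(1+zg_i)$.

Consider the power sums $Y_l=N^{-l/2}\sum_ig_i^l$. Each has moments of every order bounded uniformly in $N$. The first converges in law to $X\sim\mathcal N(0,\sigma^2)$. The second has variance at most $2\Lambda^2/N$, so it converges to $\nu$. For $l\ge3$, $Y_l$ converges to zero in probability.

By Newton's identities, $M_j/N^j$ is the expectation of a fixed polynomial in the $Y_l$, namely the coefficient of $z^{2j}$ in $\exp(\sum_l(-1)^{l-1}Y_lz^l/l)$. Its limit is the corresponding coefficient of $\mathbb Ee^{zX-\nu z^2/2}$. Hence, for fixed $j$,

$$\frac{M_j(\zeta)}{N^j}\longrightarrow\frac1{j!}\Big(\frac{\sigma^2-\nu}2\Big)^j.$$

To sum these limits, use $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$ and the Cauchy–Schwarz inequality. For $|z|^2\le1/(4\Lambda)$ they give

$$\Big|\mathbb E\prod_i(1+zg_i)\Big|\le\Big(\mathbb Ee^{2\operatorname{Re}z\sum g_i}\;\mathbb Ee^{|z|^2\sum g_i^2}\Big)^{1/2}\le e^{2\Lambda N|z|^2}.$$

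For $1\le j\le N/2$, Cauchy's estimate at $|z|^2=j/(2\Lambda N)$ gives $|M_j|\le(2e\Lambda N/j)^j$. Thus $|M_j|/[K_2]_j\le(4e\Lambda/(\beta j))^j$, which is summable. By dominated convergence,

$$P_{K_2}(\zeta)\longrightarrow e^{\lambda(\sigma^2-\nu)/2}>0,$$

a contradiction. ∎

**Lemma A.2.** *Fix $\rho\in(0,1)$ and $c>0$. There is $\beta\in(0,1)$ such that, for large $N$ and $K=2\lceil\beta N\rceil+1$,*

$$|L_1F(\rho^2\xi)|\le e^{cN}\int_0^1L_KF(r\rho\xi)\,dr\qquad\text{for all }F\ge0,\ \xi\in B^N.$$

*Proof.* Let $0<\beta\le(1-\rho)/2$ and $\kappa=\lceil\beta N\rceil$. The polynomial $q(r)=L_KF(r\rho\xi)$ is even and has degree at most $N$. By Lemma A.1 it is nonnegative on $[-1,1]$. Markov's inequality therefore gives $\|q\|\le4N^2\int_0^1q$.

Since $[K]_j/[1]_j=\prod_{l=1}^\kappa(1+2j/(2l-1))$, we have

$$L_1F(r\rho\xi)=\prod_{l=1}^\kappa\Big(1+\frac{r\,\partial_r}{2l-1}\Big)q(r).$$

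By (7), $|q|\le e^{C_\rho\beta N}\|q\|$ on the complex disc of radius $\beta$ about $\rho$, where $C_\rho$ depends only on $\rho$. Apply the $\kappa$ factors in turn, shrinking the radius by $\beta/\kappa$ each time. By Cauchy's estimate, the $l$-th factor multiplies the bound by at most

$$1+\frac\kappa{\beta(2l-1)}\le\frac{2\kappa}{\beta l}.$$

The product of these numbers is at most $(2e/\beta)^\kappa$. So

$$|L_1F(\rho^2\xi)|\le4N^2(2e/\beta)^\kappa e^{C_\rho\beta N}\int_0^1q.$$

Choose $\beta$ with $\beta(C_\rho+\log(2e/\beta))<c$. ∎

**Lemma A.3.** *Let $\psi:[-1,1]\to[0,1]$ range over even functions with a common Lipschitz constant, and let $F(s)=\psi(\bar s)$. Then $L_1F(\xi)-\psi(\|\bar\xi\|)\to0$ as $N\to\infty$, uniformly in $\psi$ and $\xi\in B^N$.*

*Proof.* Expand $\psi(x)=\sum_{l\ge0}\alpha_l\cos(\pi lx)$. Parseval's identity for $\psi'$ bounds $\sum l^2\alpha_l^2$. So $\sum|\alpha_l|$ is uniformly bounded and has uniformly small tails. It suffices to show that $L_1[\cos(\lambda\bar s)]$ tends uniformly to $\cos(\lambda\|\bar\xi\|)$ for fixed $\lambda$, and has modulus at most one for every $\lambda$.

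Put $\omega=\lambda/N$. Then

$$L_1[\cos(\lambda\bar s)]=\sum_j(-1)^j\binom N{2j}\cos^{N-2j}\!\omega\;\sin^{2j}\!\omega\;\;\mathbb E\prod_{l=1}^j\langle\xi_{i_{2l-1}},\xi_{i_{2l}}\rangle,\tag{9}$$

where the indices are sampled without replacement. Comparison with sampling with replacement shows that the expectation is within $4j^2/N$ of $\|\bar\xi\|^{2j}$. The $j$-th term has modulus at most $\lambda^{2j}/(2j)!$. This proves the convergence.

For the bound, define $S_i(x,w)=(-\langle w,\xi_i\rangle,\,x\xi_i)$ on $\mathbb R\oplus\mathcal H$. This operator is skew-adjoint with norm at most one, so $\cos\omega\,I+\sin\omega\,S_i$ is a contraction. Apply these $N$ contractions to $(1,0)$ in a uniformly random order. Expanding the product shows that the expected first coordinate is exactly (9). ∎

**Lemma A.4.** *Fix $a\in(0,1]$, $\tau\in(0,1/10]$ and a center $x_0\in[\tau,1-\tau]$. For large $N$ there is an even polynomial $\psi_N:[-1,1]\to[0,1]$ of degree at most $9Na^2/\tau$ with these properties:*

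- *it is nondecreasing on $[0,1]$, with Lipschitz constant bounded in $N$;*
- *$\psi_N(x_0-\tau)\le e^{-Na^2}$ and $\psi_N(x_0+\tau)\to1$.*

*Proof.* Let $r=\lceil2Na^2/\tau\rceil$, and let $T_r$ be the Chebyshev polynomial. The polynomial $T_r(1+\tau^2/8-x^2/2)^2$ is at most one for $\tau/2\le|x|\le2$. It is at least $\frac14e^{0.8r\tau}$ for $|x|\le\tau/4$, because $T_r(1+y)\ge\frac12(1+\sqrt{2y})^r$ for $y\ge0$.

Normalize it to a probability density $Q$ on $[-2,2]$. Then $Q=O(e^{-1.6Na^2})$ for $\tau/2\le|x|\le2$. Set

$$w(x)=\int_{x_0-\tau/2}^{x_0+\tau/2}\big(Q(x-y)+Q(x+y)\big)\,dy,\qquad\psi_N(x)=\frac{\int_0^xy\,w(y)\,dy}{\int_0^1y\,w(y)\,dy}.$$

The polynomial $w$ is even, $0\le w\le2$ on $[-1,1]$, and $\int_0^1w\to\tau$. So the denominator is bounded away from zero. Also $w=O(e^{-1.6Na^2})$ on $[0,1]\setminus[x_0-\tau,x_0+\tau]$. The stated properties follow, and the degree is at most $4r+2$. ∎

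**Proof of Proposition II.2.** Let $c_1$ be the number of blocks until the unreflected sum of increments exceeds $h$. Ville's inequality gives $\mathbb P_\infty(c_1<\infty)\le e^{-h}$. By Theorem 2 of [2], the reflected sum needs on average at least $1/\mathbb P_\infty(c_1<\infty)$ blocks to exceed $h$. This proves the first bound.

Wald's identity gives $\mathbb E_1c_1\le(h+v_{\max})/\mathbb E_1v$. The first complete post-change block starts within $n-1$ steps of the change, and $Z\ge0$ at that time whatever the history. This proves the second bound. ∎

**Proof of Proposition II.3.** Put $a=\epsilon/2$. Theorem 3 of [2] states that, for an i.i.d. stream changing from $q_0$ to $q_1$, the constraint $\operatorname{ARL2FA}\ge\gamma$ forces

$$\operatorname{ESADD}\ge(1-o(1))\frac{\log\gamma}{d_{\rm KL}(q_1,q_0)}.$$

Auxiliary randomness can be appended to the observations without changing the divergence.

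Give $p_1$ and $p_0$ the means $a$ and $-a$. Let the pre-change pairs have law $p_0\otimes p_0$, which has full support. The conditional delay is a function of the history and the post-change law only. So its essential supremum is at least as large as under any other no-change law $q_0$ on $\{\pm1\}^2$.

In the paired model, let $y=-x$ after the change, and let $q_0$ be the law of $(x,-x)$ for a fair sign $x$. The divergence is $J(a)$. In the independent model, let $q_0$ be the law of two independent fair signs. The divergence is $2J(a)$. This proves both lower bounds.

For attainability in the independent model, take a block of $n$ pairs. Use the first $\lfloor\sqrt n\rfloor$ to choose a unit vector $u$ along the empirical mean difference, so that $\langle u,\mu_1-\mu_0\rangle\ge d-o_P(1)$. Over the remaining pairs, multiply the factors

$$(1+a\langle u,\phi(x_i)\rangle)\,(1-a\langle u,\phi(y_i)\rangle),$$

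which are the two-sample e-variables of [13] applied to a bounded feature. Without a change, each factor has conditional mean at most one. After a change with $d\ge\epsilon$, concavity shows that its logarithm has conditional mean at least

$$\log(1-a^2)+\langle u,\mu_1-\mu_0\rangle\operatorname{artanh}a\ \ge\ 2J(a)-o_P(1).$$

Fix a small $\eta>0$, put $\pi_0=e^{-n(2J(a)-\eta)}$, and declare heads when the product exceeds $1/\pi_0$. Heads has probability at most $\pi_0$ before the change, and probability tending uniformly to one after it. Use the increments of Algorithm IV.1 and Proposition II.2, and let $\eta\to0$ and $n\to\infty$ slowly with $\gamma$. ∎
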